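# Global Dynamics of a Mass-Spring System with Standard Stribeck Laws: an Exact Stability Test, and at Most Two Cycles when $\mu_S\le 2\mu_C$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a mass pulled at constant speed through a spring, under viscous damping and set-valued Stribeck friction. The Stribeck curve may be $e^{-|v/v_s|^\delta}$ with $1\le\delta\le2$, the Lorentzian, or any curve meeting explicit shape conditions. We first prove that the damping which sustains a pure-slip oscillation is a strictly unimodal function of its amplitude. We then analyze the oscillations that stick or reverse. For all positive parameter values, this yields a necessary and sufficient condition for global asymptotic stability of steady sliding, and its exact basin of attraction. If the static friction coefficient is at most twice the Coulomb coefficient, the system has at most two periodic orbits, and we list all its global phase portraits. No parameter is assumed small.

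## 1. Introduction

Friction that weakens as the speed grows causes self-excited vibrations in brakes, machine tools and drill strings [1]. The basic model is a mass pulled through a spring. The weakening is usually described by an exponential or Gaussian curve [1], by the Bo–Pavelescu family which contains both [2], or by a Lorentzian [3].

The analysis of this oscillator has mostly been approximate or local. Thomsen and Fidlin [4] estimate its amplitudes. Makarenkov [5] gives a stick-slip test for weakly nonlinear friction. Elmer [6] describes bifurcation scenarios and shows numerically that several oscillations can coexist. Kristiansen [7] proves that two cycles exist, and locally only two, near a grazing bifurcation of a regularized model. Barreau, Tarbouriech and Gouaisbaut [8] point out the shortage of exact stability tests. For the Gaussian law they bound the attractor and the basin of steady sliding by ellipses, and deduce a sufficient condition for global stability.

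Finding the attractor and the basin themselves requires counting the limit cycles of a discontinuous, non-symmetric Liénard equation. Bounds of two have recently been obtained for quintic Liénard systems [9] and, under curvature conditions, by Cao, Chen and Tang [10]. The latter is the closest work to ours, but its curvature conditions fail for the Gaussian law (Remark 1).

This paper carries out the count for a class of laws containing the exponential, Gaussian and Lorentzian ones. For all parameter values, we show that steady sliding is globally stable exactly when it attracts the single trajectory starting from rest. When it is only locally stable, its basin is bounded by a pure-slip cycle. For $\mu_S\le2\mu_C$, which includes the example of [8], we show that there are at most two periodic orbits and exactly four phase portraits.

We take from [9, 10] the comparison of half-orbits with those of model profiles. We also use classical arguments of Massera [11], Coppel [12] and Duff [13]. The main new ingredients are an explicit fit by exponential profiles, a barrier that takes over when this fit loses its monotonicity, and an estimate for reversals of the motion.

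Section 2 presents the model and the problems. Section 3 develops the tools. Sections 4 and 5 treat the pure-slip cycles and the remaining cycles. The main results are in Section 6, and Section 7 gives an example. Section 8 concludes.

**Notation.** $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}(0)=[-1,1]$. A *cycle* is a nonconstant periodic orbit. A variable in subscript denotes a partial derivative. The Langevin function $\mathcal L(y)=\coth y-1/y$ is odd and increasing. It satisfies $\mathcal L'=1-\mathcal L^2-2\mathcal L/y$, and $\mathcal L(y)\ge y/3-y^3/45$ for $y\ge0$.

## 2. Model description and problem formulation

### 2.1. Physical setup

Let $v$ be the velocity of the mass and $-z$ the elongation of the spring. As in [8],
$$m\dot v\in-R_N\big(\mu_C+(\mu_S-\mu_C)\sigma(|v|/v_s)\big)\operatorname{Sign}(v)-k_vv-kz,\qquad \dot z=v-v_{ref}.$$
All constants are positive and $\mu_S>\mu_C$. Measure time in units of $\sqrt{m/k}$, velocity in units of $v_s$ and force in units of $v_s\sqrt{km}$. Then
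$$\dot v\in-f(v)-z,\qquad \dot z=v-V,\qquad f(v)=cv+\big(f_C+\Delta\sigma(|v|)\big)\operatorname{Sign}(v),\tag{1}$$
where
$$V=\frac{v_{ref}}{v_s},\qquad c=\frac{k_v}{\sqrt{km}},\qquad f_C=\frac{R_N\mu_C}{v_s\sqrt{km}},\qquad \Delta=\frac{R_N(\mu_S-\mu_C)}{v_s\sqrt{km}}.$$
We write $f_S=f_C+\Delta$ and $h=-\Delta\sigma'$, so that $f'=c-h$ for $v>0$. The following assumption is in force throughout.

**Assumption 1.** The function $\sigma\in C^1[0,\infty)\cap C^\infty(0,\infty)$ is positive, $\sigma(0)=1$, and $h>0$ on $(0,\infty)$. There are $0\le v_*\le v_{**}$ such that:

- (a) for $v>0$, $h'$ has the sign of $v_*-v$ and $h''$ has the sign of $v-v_{**}$;
- (b) $\varrho=-h''/\big((v-v_{**})h'\big)$ is strictly decreasing on $(v_*,\infty)$;
- (c) $h''/h$ is nondecreasing on $(0,v_*)$, and $h'''/h'$ is nondecreasing on $(v_*,v_{**})$;
- (d) $\sigma-2v\sigma'\le1.9$.

**Lemma 1.** *Assumption 1 holds for $\sigma=e^{-v^\delta}$ with $1\le\delta\le2$, and for $\sigma=1/(1+v^2)$. For the Gaussian law, $v_{**}=\sqrt{3/2}$.*

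**Proof.** For the first family, (d) follows from $(1+4t)e^{-t}\le4e^{-3/4}<1.9$. If $\delta=1$, then $v_*=v_{**}=0$ and $\varrho=1/v$. Otherwise put $\epsilon=\delta-1$ and $S=\delta v^\delta$. Then
$$\frac{h'}h=\frac{\epsilon-S}v,\qquad \Phi:=\frac{h''}h=\frac{S^2-3\epsilon S-\epsilon(1-\epsilon)}{v^2}=\frac{(S-S_0)(S-S_1)}{v^2},$$
with $S_0\le0<\epsilon<S_1$. This gives (a). Next,
$$\varrho=\frac{S-S_0}{S-\epsilon}\cdot\frac{\delta v^\epsilon-S_1/v}{v-v_{**}}.$$
Both factors are positive and decreasing, the second being a chord slope of a concave function. This gives (b). Condition (c) follows from $v^3\Phi'=\epsilon\big(2S^2+(1-\epsilon)(3S+2)\big)>0$ and
$$\frac{h'''}{h'}=\Phi-\epsilon\cdot\frac S{S-\epsilon}\cdot\frac S{v^2}\cdot\Big(2+(1-\epsilon)\frac{3S+2}{S^2}\Big),$$
where each factor in the product is positive and nonincreasing.

For the Lorentzian, $v_*=1/\sqrt3$ and $v_{**}=1$. With $t=v^2$,
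$$\varrho=\frac{12v(v+1)}{(3t-1)(1+t)},\qquad\frac{h''}h=\frac{12(t-1)}{(1+t)^2},\qquad-\frac{h'''}{h'}=\frac{10t-5t^2-1}{3t-1}\cdot\frac{12}{(1+t)^2}.$$
These have the required monotonicity, and $\sigma-2v\sigma'=(1+5t)/(1+t)^2\le25/16$. ∎

### 2.2. Problem statement

The map $f$ is the sum of a maximal monotone map and a Lipschitz map. Forward solutions are therefore unique and depend continuously on their data [14]. They all eventually remain in one bounded set, since the linear part of (1) is Hurwitz and the rest is bounded. The only equilibrium is *steady sliding*, $(V,-f(V))$. The mass sticks on the segment $v=0$, $|z|\le f_S$, and leaves it at the *breakaway point* $(0,-f_S)$.

For a trajectory crossing $v=V$ with $\dot v=a>0$, let $\mathcal P(a)$ be the value of $\dot v$ at the next upward crossing. If there is none, $z$ is eventually monotone and the trajectory tends to the equilibrium, which is then a stable node. In that case set $\mathcal P(a)=0$.

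The map $\mathcal P$ is continuous and nondecreasing, and its fixed points are the cycles. Ultimate boundedness gives $\mathcal P(a)<a$ for large $a$. Hence every trajectory tends to the equilibrium or to a cycle.

A *slip cycle* stays in $v>0$, except that it may touch $v=0$ at the breakaway point. Its *amplitude* is $A=V-\min v\in(0,V]$. Every other cycle is called *outer*. An outer cycle leaves $v\le0$ either at the breakaway point (a *stick-slip cycle*) or at some $z<-f_S$ (a *crossing cycle*, which reverses without sticking).

**Problem 1.** Find a necessary and sufficient condition for global asymptotic stability of steady sliding, and find its basin when the condition fails.

**Problem 2.** Determine all cycles of (1) and their stability.

## 3. Half-Orbit Analysis

Put $u=v-V$, $x=u^2/2$ and $Y=-z$. On each of the *right* ($u>0$) and *left* ($u<0$) sides, marked R and L, trajectories satisfy
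$$dx/dY=f-Y.\tag{2}$$
For $v\ne0$ define
$$g(u)=c-h(|V+u|),\qquad q=f_x=\frac gu,\qquad \kappa=q_x=\frac{g'-q}{u^2},\qquad\Lambda=-\frac\kappa q.$$
For $v>0$ we have
$$u^3\kappa=ug'-g,\qquad (u^3\kappa)_u=-uh''.\tag{3}$$
In particular, if $\kappa<0$ at a left point with $v<v_{**}$, then $\kappa<0$ for all smaller $v>0$.

### 3.1. Consequences of Assumption 1

**Lemma 2.** *For $\bar v>0$, let $\psi(s)=h'(\bar v-s)-h'(\bar v+s)$ on $(0,\bar v)$. Then $\psi$ has at most one zero, where it passes from negative to positive. If $\bar v\le v_{**}$, then $\psi>0$.*

**Proof.** Suppose $h'(v_a)=h'(v_b)$ with $v_a<v_b$. Then $v_*<v_a<v_{**}<v_b$. The function $j=-h''/h'=\varrho\,(v-v_{**})$ has zero integral over $[v_a,v_b]$. Let $I$ be its integral over $[v_{**},v_b]$. By (b),
$$j(v_a)^2>2I\varrho(v_a)>2I\varrho(v_b)>j(v_b)^2.$$
Thus $h''(v_a)+h''(v_b)<0$, so $\psi'>0$ at every zero. If $\bar v<v_{**}$, then $\psi'(0)>0$ and hence $\psi>0$. For $\bar v=v_{**}$, continuity gives $\psi\ge0$, and a zero is again impossible. ∎

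**Lemma 3.** *There is no cycle if $c\ge\max h$, or if $V\le v_{**}$ and $c\ge h(V)$. If $V>v_{**}$, some strip $|u|<\epsilon$ contains no cycle for any $c\le h(V)$.*

**Proof.** Suppose $f(V+u)>f(V-u)$ for all $u>0$. The two halves of a cycle would be solutions $x_R(Y)$, $x_L(Y)$ of (2) vanishing at the same two ends. Near the ends, take $x$ as independent variable. Comparison gives $x_R>x_L$ near the lower end and $x_R<x_L$ near the upper end. But $x_R-x_L$ is strictly increasing near each interior zero, a contradiction. The reversed inequality excludes cycles in the same way.

If $c\ge\max h$, then $f$ is strictly increasing. For the other claims put $E(u)=g(u)+g(-u)$. For $u<V$,
$$f(V+u)-f(V-u)=\int_0^uE,\qquad E(0)=2\big(c-h(V)\big),\qquad E'=\psi\quad(\bar v=V).\tag{4}$$
For $u>V$ we have $f(V+u)>0>f(V-u)$. The second claim now follows from Lemma 2. The third holds because $\psi<0$ near $0$ when $V>v_{**}$. ∎

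When studying cycles we may thus assume $c<\max h$, and write $\{v>0:h(v)>c\}=(v_1,v_2)$. Two cases remain:

- **(U)** $v_1<V<v_2$;
- **(S)** $V\ge v_2$ and $V>v_{**}$.

**Lemma 4.** *In case (S) the following hold.*

1. *On the right, $q>0$, and $\Lambda$ is positive and nonincreasing in $x$.*
2. *On the left, for $v>0$, $\kappa$ has the sign of $v-\hat v$ for some $\hat v\in[0,v_2)$. On $v_1<v<\hat v$, $\Lambda$ is strictly increasing in $x$.*

**Proof.** 1. For $u>0$, the function $-g''/(ug')=\varrho(V+u)(V+u-v_{**})/u$ is positive and decreasing. So $g'(\sqrt{2x})$ is positive, decreasing and log-convex in $x$. By Hölder's inequality, so is
$$q=\frac{g(0)}{\sqrt{2x}}+\int_0^1g'(s\sqrt{2x})\,ds.$$

2. As $v$ decreases from $V$, (3) shows that $u^3\kappa$ starts at $-g(0)\le0$, decreases until $v_{**}$, and then increases. It is negative at $v_2$ if $v_2<V$. This gives $\hat v$, with $\hat v<v_{**}$ unless $\hat v=0$.

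Put $U=-u$, $G=h-c$ and $p=-h''/G$. Then $U^2\Lambda=1+Uh'/G$, and
$$U\Lambda_U=p-3\Lambda+U^2\Lambda^2=\frac1G\Big(-h''-\frac{h'}U-\frac{2G}{U^2}+\frac{h'^2}G\Big).\tag{5}$$
Lowering $c$ enlarges $(v_1,\hat v)$ and decreases the last bracket. It therefore suffices to prove $\Lambda_U>0$ for $c=h(V)<h(v_{**})$.

For this value, $p$ is nonincreasing in $v$ on $(v_1,v_{**})$. Below $v_*$, this follows from (c) and $p=(-h''/h)\cdot h/(h-c)$. Above $v_*$, write
$$p=\frac{-h''}{h-h(v_{**})}\cdot\frac{h-h(v_{**})}{h-c}.$$
The first factor is the mean of $-h'''/h'$ over $(v,v_{**})$ with weight $|h'|$. So both factors are positive and nonincreasing.

At $\hat v$ we have $\Lambda=0$ and $U\Lambda_U=p>0$. At a first zero of $\Lambda_U$, (5) would give $U\Lambda_{UU}=p_U+2U\Lambda^2>0$, which is impossible. ∎

### 3.2. Equations along an arc

An *arc* is the part of a trajectory between consecutive crossings of $v=V$. Until Section 5, arcs lie in $v>0$. An arc has a *tip* $x=P$, a *base* $x=0$, and two branches $\dot v=a>0$ and $\dot v=-b<0$. The branches have ordinates $Y_+=f+a$ and $Y_-=f-b$. As functions of $(x,P)$, they satisfy $a_P,b_P>0$ and
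$$a_x=-q-\frac1a,\qquad b_x=q-\frac1b,\qquad(\log a_P)_x=\frac1{a^2},\qquad(\log b_P)_x=\frac1{b^2}.\tag{6}$$
**Arcs are always traversed from tip to base.** Words such as "increasing along the arc" and "first" refer to this order. Put $\mathsf D=-ab\,\partial_x$ and
$$r=\frac{a+b}2,\qquad\beta=\frac{a-b}{a+b},\qquad\tau=\frac{a_P-b_P}{a_P+b_P},\qquad y=\operatorname{artanh}\beta+\operatorname{artanh}\tau=\frac12\log\frac{aa_P}{bb_P},$$
$$M=\frac{Y_++Y_-}2=f+r\beta,\qquad w=rq,\qquad\eta=\frac{ry_P}{r_P},\qquad\Gamma=\frac{2(1-\tau\beta)}{1-\beta^2}>1.$$
The first-order variables are essentially those of [10, Section 2].

**Lemma 5.** *Along an arc, $\mathsf Dr=r$ and*
$$\mathsf Dy=w,\quad\mathsf D\beta=w(1-\beta^2)-2\beta,\quad\mathsf D\tau=\frac{2\beta(1-\tau^2)}{1-\beta^2},\quad\mathsf D\eta=\Gamma\eta-(\Gamma-1)w,\tag{7}$$
$$r^2\beta=\int_x^Pqr\,dx,\qquad w-y=-\int_x^P\kappa r\,dx,\qquad rM=\int_0^rf\,dr.\tag{8}$$
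*At the tip, $aa_P\to1$, $bb_P\to1$ and*
$$(\beta,\tau,y,\eta)=\big(\tfrac13,\tfrac23,1,1\big)\,qr+O(r^3).\tag{9}$$

**Proof.** The equations for $r,y,\beta,\tau$ follow directly from (6), as does $\mathsf D\log r_P=1-\Gamma$. Differentiating $y_x=qr_x$ in $P$ gives $\mathsf Dy_P=q\,\mathsf Dr_P$, and hence the equation for $\eta$.

The solution of (2) has $x_{YY}=-1$ at the tip. By the Morse lemma, $Y_\pm=\mathcal Y(P,\pm\rho)$, where $\rho=\sqrt{2(P-x)}$, $\mathcal Y$ is smooth and $\mathcal Y_\rho(P,0)=1$. This gives the two limits. Both sides of each identity in (8) vanish at the tip and have the same derivative.

At fixed $x$, $r$ is smooth and odd in $\rho$, while $r\beta$ is smooth and even. By (8), $r\beta=qr^2/3+O(r^4)$ as a smooth function of $r$. Since $\tau=(r\beta)_r$ and $\eta=ry_r$ at fixed $x$, (9) follows. ∎

As $q$ is integrable in $x$, these quantities, except $w$, extend continuously to the base. We often use variation of constants in the following form.

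*Sign rule.* Suppose $\mathsf DX=\alpha X+S$, with $X=O(r^3)$ and $\alpha\le2+O(r^2)$ at the tip. Then $X$ is the integral of the earlier values of $S$ against a positive kernel.

At the base, regard $M_R$ and $M_L$ as functions of $r$. A cycle is a zero of $M_R-M_L$, and nearby trajectories spiral inwards where $M_R>M_L$. Moreover,
$$M_r=\tau,\qquad\eta=\frac{rM_{rr}}{1-\tau^2}+\frac{\tau-\beta}{1-\beta^2},\qquad\mathcal P'=e^{2(y_L-y_R)}\ \text{ at a cycle}.\tag{10}$$

The next lemma restates a classical estimate of the divergence integral; see [15].

**Lemma 6.** *Let $\gamma$ be a constant with $Y_-<\gamma<Y_+$ at some point of an arc. From that point on, let*
$$y^\gamma=\operatorname{artanh}\tau+\operatorname{artanh}\frac{M-\gamma}r.$$
*Then $y-y^\gamma$ and $\mathsf Dy^\gamma$ both have the sign of $\gamma-f$.*

**Proof.** The numbers $\hat a=Y_+-\gamma$ and $\hat b=\gamma-Y_-$ increase along the arc, and $a-\hat a=\hat b-b=\gamma-f$. We have
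$$2(y-y^\gamma)=\log\frac{a\hat b}{\hat ab},\qquad 2\mathsf Dy^\gamma=b\Big(\frac1{\hat a}-\frac1a\Big)+a\Big(\frac1b-\frac1{\hat b}\Big).\qquad∎$$

Only (6) was used, so Lemma 6 holds for any one-parameter family of pairs of branches with $a_P,b_P>0$.

**Lemma 7.** *Assume (U) or (S).*

1. *At the base of a right arc, $\beta\ge0$ implies $y>0$, and $\beta\le0$ implies $\mathcal L(y)>\beta$.*
2. *Suppose $\beta\le0$ at a point of a left arc, other than the tip, with $v\le v_2$. At that point, $\eta<y<0$ and $\mathcal L(y)<\beta$.*

**Proof.** By (7), $X=\beta-\mathcal L(y)$ satisfies
$$\mathsf DX=-\big(2+w\beta+w\mathcal L(y)\big)X+2\frac{\mathcal L(y)}y(w-y).\tag{11}$$

1. Along the arc, $q$ is positive for $v>v_2$ and then negative. If $\beta\ge0$ at the base, (8) gives $\beta>0$ before it. Hence $\tau>0$ and $y>0$.

Now let $\beta\le0$ at the base, which forces case (U). By (3), $\kappa>0$ on $V<v\le v_2$: for $v\ge v_*$ use $g'\ge0\ge g$, and for $v<v_*$ use $g(0)<0$ and $h''<0$. If the tip has $v\le v_2$, then $w-y<0$ throughout by (8), and the sign rule gives $X<0$. Otherwise consider the first zero of $\beta$. There $y>0>w$, so $X<0$ and $w-y<0$. Both inequalities persist by (8) and (11).

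2. Up to the given point, $q$ is negative for $v<v_1$ and then nonnegative. By (8), $\beta<0$ before that point, so $\tau<0$ and $y<0$. For $v\le v_1$, (3) gives $\kappa<0$ and hence $w-y>0$. Afterwards $w\ge0>y$. Apply the sign rule to (11) and to
$$\mathsf D(y-\eta)=\Gamma(y-\eta)+\Gamma(w-y).\qquad∎$$

## 4. Characterization of the Slip Cycles

### 4.1. The case of an unstable equilibrium

**Proposition 1.** *In case (U), every cycle contained in $v>0$ has $\mathcal P'<1$.*

**Proof.** By (10) we must show $y_R>y_L$ at the base. If $\beta\le0$ there, this follows from Lemma 7. Assume $\beta>0$.

Put $F=f-f(V)$. On the left, $F$ increases with $|u|$ as long as $v>v_1$. On the right, $F$ is negative up to some $u_0$, and positive and increasing beyond it. On these two increasing pieces we use $F>0$ as the variable, with corresponding positions $u_L(F)<0$ and $u_R(F)>u_0$.

*Step 1: there is $F_0\in(0,\infty]$ such that $q_L-q_R$ has the sign of $F_0-F$.*

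Consider a level at which $q_L=q_R=q$ and $u_R\ge|u_L|$. The function $g(u)-qu$ vanishes at both $u_L$ and $u_R$. Let $l=(u_R-u_L)/2$, and take $\bar v=V+(u_L+u_R)/2$ in Lemma 2. Integration by parts gives
$$0\ge-\frac q2(u_R^2-u_L^2)=\int_{u_L}^{u_R}(g-qu)\,du=-\int_0^ls\psi(s)\,ds.$$
By Lemma 2, $\psi(l)>0$, that is, $g'(u_L)<g'(u_R)$. In particular $V+u_L<v_{**}$. The number $q$ is the mean of the unimodal function $g'$ over $[u_L,u_R]$, so $q>g'(u_L)$. Since $\kappa=(g'-q)/u^2$, we obtain
$$\kappa_L<\min(0,\kappa_R).\tag{12}$$

As $F\to0$, $q_L\to\infty$ and $q_R$ stays bounded. Up to the first zero $F_0$ of $q_L-q_R$, the positive quantity $x_R-x_L$ increases. Thus (12) holds at $F_0$, and $q_L-q_R$ becomes negative there. By (3), $\kappa_L<0$ for all $F\ge F_0$.

At a next zero, (12) would fail, so $u_R<|u_L|$. Then $f(V+u_R)>f(V-u_R)$. By (4) and Lemma 2, $E$ changes sign at most once, from negative to positive. Hence $E(u_R)>0$, which means $q(u_R)>q(-u_R)$. Since $|u_L(F_0)|<u_R<|u_L|$, we also have $q(-u_R)>q(u_L)$. This contradicts $q_L=q_R$.

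*Step 2: comparison by scaling, as in [12].*

Let $F_R$ and $F_L$ be the maxima of $F$ on the two arcs. By (8), $\beta>0$ implies $F_R>0$. The branches satisfy
$$\frac{da}{dF}=-1-\frac1{qa},\qquad\frac{db}{dF}=1-\frac1{qb}.$$
At $F=0$ we have $a_R<a_L$, because $u_0$ comes before the base. By Step 1, this persists for $F\le F_0$ wherever both are defined.

Fix $0<F_1<\bar F:=\min(F_L,F_R)$. Put $\omega=F_1/F_R$ and $\tilde a(F)=\omega a_R(F/\omega)$. This function solves the branch equation with coefficient $\tilde q(F)=q_R(F/\omega)/\omega$. Since $Fq_R=g\cdot F/u$ increases for $u>u_0$, we have $\tilde q\ge q_R$.

Compare downwards from $F_1$, where $\tilde a=0$. This gives $\tilde a<a_R$ on $(0,F_1]$, and $\tilde a<a_L$ for $F_0\le F\le F_1$. Hence $\tilde a<a_L$ on all of $(0,F_1]$. The same argument applies to $b$.

The integral $y_R(u_0)=\frac12\int(1/a_R+1/b_R)\,dF$ is unchanged by the scaling. Let $\bar x$ be the point of the left increasing piece where $F=\bar F$. Letting $F_1\to\bar F$, and using Lemma 6 with $\gamma=f(V)$, we get
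$$y_R(\text{base})>y_R(u_0)\ge y_L(\text{base})-y_L(\bar x).$$

It remains to show $y_L(\bar x)\le0$. If $F_L\le F_R$, then either $\bar x$ is the tip or $q\le0$ before it, and the claim follows from $\mathsf Dy=w$. If $F_R<F_L$, the limit $\omega\to1$ gives $r_R\le r_L$ on $(0,F_R)$. On the right, the part $0<u<u_0$ contributes $\int F\,dr<0$ to the first integral in (8). Equating the two base values of $r^2\beta$ therefore gives
$$(r^2\beta)_L(\bar x)+\int_0^{F_R}r_L\,dF<\int_0^{F_R}r_R\,dF.$$
So $\beta_L(\bar x)<0$, and Lemma 7 gives $y_L(\bar x)<0$. ∎

### 4.2. The bistable case

For $y>0$ and $\ell\in\mathbb R$, let $\langle\cdot\rangle$ be the mean over $s\in[-1,1]$ with weight $e^{ys+\ell s^2/2}$. Put
$$\mathcal B(y,\ell)=\langle s\rangle,\qquad\nu=\langle1-s^2\rangle.$$
When $\Lambda$ is constant, arcs satisfy $\beta=\mathcal B(y,\Lambda r^2)$. We will use this relation to assign an effective $\Lambda$ to other arcs.

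**Lemma 8.**

1. *$0<2\mathcal B_\ell<\mathcal B\nu$, and $\mathcal B(y,\cdot)$ maps $\mathbb R$ onto $(0,\tanh y)$.*
2. *$\mathcal B_y=1-\mathcal B^2-\nu$ and $(y+\ell\mathcal B)\nu=2\mathcal B+2\ell\mathcal B_\ell$.*
3. *If $\mathcal B=\tanh(y/2)$, then $\ell\mathcal B>y+\mathcal B$.*

**Proof.** 1. The number $2\mathcal B_\ell$ is the covariance of $s$ and $s^2$. It is positive because the mean of $s$ given $|s|$ is $|s|\tanh(y|s|)$, which increases with $|s|$. Also $\mathcal B\nu-2\mathcal B_\ell=\langle s(1-s^2)\rangle>0$. As $\ell\to-\infty$ or $+\infty$, the weight concentrates at $0$ or at $\pm1$.

2. The number $\mathcal B_y$ is the variance of $s$. The second identity is the integration by parts $\langle(1-s^2)(y+\ell s)\rangle=2\langle s\rangle$.

3. Put $T=\tanh(y/2)$, $\ell(y)=1+y/T$ and $d(y)=\mathcal B(y,\ell(y))-T$. By item 1 it suffices to show $d<0$. As $y\to0$, $d/y$ tends to $\langle s^2\rangle-\frac12$, computed with weight $e^{3s^2/2}$. This limit is negative, as one sees by integrating
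$$\frac d{ds}\Big[s(1-s^2)(3s^2-7)e^{3s^2/2}\Big]=\Big[8(2s^2-1)+(1-s^2)(3s^2-1)^2\Big]e^{3s^2/2}.$$
Integrating $\langle y+\ell s\rangle$ and $\langle s(y+\ell s)\rangle$ by parts gives
$$y+\ell\mathcal B=\big(1+y\mathcal B+\ell(1-\nu)\big)\tanh y.$$
At a zero of $d$, this reduces to $\ell\nu=1+T'<2$, where $T'=(1-T^2)/2$. There, $\chi:=T\ell'=1-y/\sinh y>0$ equals $\ell(\nu-T')$. Hence
$$d'=T'-\nu+\mathcal B_\ell\,\chi/T<\chi\Big(\frac\nu2-\frac1\ell\Big)<0.$$
So $d$ has no first zero. ∎

**Proposition 2.** *In case (S), every cycle contained in $v>0$ with $\mathcal P'=1$ satisfies $(M_R-M_L)_{rr}>0$.*

**Proof.** The two arcs have the same $r,\beta,\tau,y$ at the base, and $\beta>0$ there because $q_R>0$. By (10), we must prove $\eta_L<\eta_R$.

*Step 1: the exponential fit.* Consider an arc with $q>0$ at the tip and $\beta>0$ throughout. Then $\tau>0$, so $0<\beta<\tanh y$. Define $\ell$ along the arc by $\beta=\mathcal B(y,\ell)$, and put
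$$\lambda=\frac\ell{r^2},\qquad\bar\Lambda=\frac{w-y}{r^2\beta}=\frac{-\int_x^P\kappa r\,dx}{\int_x^Pqr\,dx},\qquad\varepsilon=w-y-\ell\beta=r^2\beta(\bar\Lambda-\lambda).$$
With $K=\nu/\mathcal B_\ell$, equations (7) and Lemma 8 give $\mathsf D\ell=2\ell+K\varepsilon$. Equivalently,
$$\mathsf D\lambda=K\beta\,(\bar\Lambda-\lambda),\qquad K\beta>2.\tag{13}$$
At the tip, $\beta/y\to1/3$. As $y\to0$, $\mathcal B/y$ tends to a strictly increasing function of $\ell$ that equals $1/3$ at $\ell=0$. Therefore $r^2\lambda\to0$ at the tip. Variation of constants in (13) now shows that $\lambda$ is a positively weighted mean of the earlier values of $\bar\Lambda$. In particular $\ell=O(r^2)$.

Let $H=y-\eta-\ell\tau$, which is $O(r^3)$ at the tip. From (7) and the identity $\Gamma(\tau+\beta)=2\tau+\mathsf D\tau$, we obtain
$$\mathsf DH=\Gamma H-(K\tau-\Gamma)\,\varepsilon.\tag{14}$$
Wherever $\tau\ge\beta$, we have $K\tau>2\ge\Gamma$.

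*Step 2: the right arc satisfies $\eta_R\ge\max(0,y-\ell\tau)$ at the base.* We start with Massera's argument [11]. Fix $x_0\in[0,P)$ and put $\xi=\sqrt{2(x-x_0)}$. The part $x\ge x_0$ of the arc is a half-orbit of $\ddot\xi+\tilde g\dot\xi+\xi=0$, with the same $a,b,y$. Here $\tilde g=\xi q=g\sqrt{1-x_0/x}$ is nondecreasing in $\xi$.

The function $W=\dot\xi^2+\xi^2+\xi\tilde g\dot\xi$ starts positive and satisfies $\dot W+\tilde gW=\xi\tilde g'\dot\xi^2\ge0$. So $W>0$. In polar coordinates $(\xi,\dot\xi)=\rho(\sin\vartheta,\cos\vartheta)$, we have $\dot\vartheta=W/\rho^2>0$. At $x_0$, therefore,
$$2y=\int_0^\pi I\,d\vartheta,\qquad\log\frac ab=\int_0^\pi I\cos^2\vartheta\,d\vartheta,\qquad I=\frac{\tilde g}{1+\tilde g\sin\vartheta\cos\vartheta}.$$
The arcs are nested and $I$ increases with $\tilde g$. Both integrals are thus nondecreasing in $P$. Since $r\beta_P/r_P=\tau-\beta$, we get $\eta\ge0$ and $\tau\ge\beta$ along the whole arc.

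By Lemma 4, $\bar\Lambda$ is positive and nondecreasing along the arc. Hence $0<\lambda\le\bar\Lambda$ and $\varepsilon\ge0$. By (14) and the sign rule, $H\le0$. This proves the claim, and also shows that $\lambda>0$ at the base.

*Step 3: a barrier.* On any arc, (7) shows that $Z=\eta+\beta\Gamma/2$ satisfies
$$\mathsf DZ=\Gamma Z-\beta\left[\frac{\Gamma^2}2+\frac{2(\Gamma-1)}{1-\beta^2}+\frac{2\beta^2(1-\tau^2)}{(1-\beta^2)^2}\right].\tag{15}$$
The terms in $w$ cancel and the bracket is positive. Hence, if $Z<0$ at some point and $\beta\ge0$ afterwards, then $\eta<0$ at the base.

*Step 4: the left arc satisfies $\eta_L<\max(0,y-\ell\tau)$ at the base.* Along this arc, $q$ is negative for $v<v_1$, positive on $(v_1,v_2)$, and negative beyond. Since $\beta>0$ at the base, the tip has $v<v_2$.

If $q<0$ at the tip, then by (8) $\beta$ has one zero, in $(v_1,v_2)$, and is positive afterwards. At this zero, $Z=\eta<0$ by Lemma 7, and Step 3 applies.

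If $q=0$ at the tip, then $\beta>0$ throughout and $Z=O(r^3)$. The sign rule applied to (15) gives $Z<0$.

Suppose finally that $q>0$ at the tip. Then $\beta>0$ throughout and Step 1 applies. The base values of $\ell$ and $\lambda$ are those of the right arc.

Along the arc, $\bar\Lambda$ strictly decreases as long as it is positive, and stays nonpositive afterwards. For $v<\hat v$, this holds because $\bar\Lambda$ is a running mean of the positive, strictly decreasing $\Lambda$ (Lemma 4). For $v>\hat v$, its numerator $w-y$ strictly decreases. While that numerator is positive, $q>0$ and the denominator increases.

On the part where $\bar\Lambda>0$, the averaging property gives $\lambda>\bar\Lambda$. On the remaining part, $\lambda>0\ge\bar\Lambda$, since otherwise (13) would keep $\lambda\le0$ up to the base. Hence $\varepsilon<0$ everywhere.

By (9), $\tau>\beta$ near the tip. By (14), $H>0$ as long as $\tau\ge\beta$. If this lasts up to the base, then $\eta_L<y-\ell\tau$. Otherwise there is a first point where $\tau=\beta$. There $\beta=\tanh(y/2)$ and $\Gamma=2$, so Lemma 8 gives
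$$Z=\eta+\beta<y-\ell\beta+\beta<0.$$
Step 3 then gives $\eta_L<0$. Together with Step 2, this proves $\eta_L<\eta_R$. ∎

**Remark 1.** Theorem 1.3 of [10] requires $u^2g''-3ug'+3g$ to keep one sign. For the Gaussian law in case (S) with $c>h(V)$, it is positive at $u=0$ and equals $3(c-2\Delta V)<0$ at $u=-V$. Theorem 1.10 and Proposition 1.11 of [10] use log-convexity and log-concavity of $q$, as we do. They require, however, a single zero of $g$ and a monotone $q$ on that side. For the Gaussian law $g$ has two zeros and $q$ turns between them, which is the situation handled by Steps 3 and 4.

### 4.3. The damping–amplitude curve

For $A\in(0,V]$, follow the trajectory in $v>0$ through the velocity minimum $V-A$. For $A=V$ this is the *breakaway trajectory*. Let $v^-\in[V,\infty]$ and $v^+\in[V,\infty)$ be the preceding and following velocity maxima. If there is no such maximum, use the limit of $v$. The trajectory *spirals outwards* if $v^+>v^-$, and *inwards* if $v^+<v^-$.

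**Theorem 1.** *Let Assumption 1 hold. For each $A\in(0,V]$, exactly one damping $c=C(A)>0$ produces a slip cycle of amplitude $A$. The trajectory with minimum $V-A$ spirals outwards for $c<C(A)$ and inwards for $c>C(A)$.*

*With $C(0)=h(V)$, the function $C$ is continuous on $[0,V]$. There is $A^*\in[0,V]$ such that $C$ is strictly increasing on $[0,A^*]$ and strictly decreasing on $[A^*,V]$. Moreover, $A^*=0$ if and only if $V\le v_{**}$.*

**Proof.** The equation $\ddot u+(c-h)\dot u+u=0$ is a rotated family in $c$ [13]. So $v^+$ decreases and $v^-$ increases with $c$, strictly while they lie in $(V,\infty)$.

Both depend continuously on $(A,c,V)$. At values above $V$, this follows from continuous dependence and transversality. The value $V$ occurs only when the trajectory tends to a node that attracts in the relevant time direction, and then continuity follows from that attraction. In particular, $v^+$ and $v^-$ cannot both equal $V$.

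The energy $(u^2+\dot u^2)/2$ has derivative $(h-c)\dot u^2$. Hence $v^+>V+A>v^-$ for $c=0$, and the reverse holds for $c=\max h$. This gives the existence, uniqueness and continuity of $C(A)$, and the direction of spiraling.

The same identity shows that $C(A)$ is a weighted mean of $h$ over the cycle. As $A\to0$, the left arc gives $r=O(A)$ at the base. The right tip satisfies $2P\le r^2$, since $(r^2)_x\le-2$. So the cycle shrinks to the equilibrium and $C(A)\to h(V)$.

Suppose $C$ had a local minimum, strict or not, at some $A\in(0,V)$. For $c=C(A)$, no nearby trajectory would spiral inwards. Thus $M_R-M_L$ would have a local maximum at the cycle, giving $\mathcal P'=1$ and $(M_R-M_L)_{rr}\le0$. Lemma 3 and Propositions 1 and 2 exclude this. A continuous function with no interior local minimum has the stated shape.

Finally, Lemma 3 gives $C(A)<h(V)$ for all $A>0$ if $V\le v_{**}$. It gives $C(A)>h(V)$ for small $A>0$ if $V>v_{**}$. ∎

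## 5. Characterization of the Outer Cycles

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $c<C(V)$, there is an outer cycle. There is at most one stick-slip cycle, and it requires $c<C(V)$.*
2. *If $c\ge\max\{h(V),C(V)\}$, there is no outer cycle.*
3. *If $\mu_S\le2\mu_C$, there is exactly one outer cycle for $c<C(V)$ and none otherwise. It has $\mathcal P'<1$.*

**Proof.** *First item.* The breakaway trajectory hits $v=0$ transversally after its first maximum exactly when $v^+>v^-$, that is, when $c<C(V)$. A stick-slip cycle must coincide with this trajectory. If $c<C(V)$, the trajectory next leaves $v\le0$ at some $z\le-f_S$. Its first upward crossing therefore satisfies $\mathcal P(a)\ge a$. Since $\mathcal P(a)<a$ for large $a$, an outer cycle exists.

*Second item.* By Lemma 3 and item 1, we need only consider a crossing cycle in case (S). Let $a,b$ be its base values. The part of its left arc in $v<0$ obeys Lemma 5, so $M<0$ at $v=0$ by (8). Thus $Y_+=p_0>f_S$ and $Y_-<-p_0$ there.

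On $0<v<V$, consider the pairs of branches with $Y_\pm=\pm p$ at $v=0$, where $f_S<p\le p_0$. With $p$ as parameter and $\gamma=0$, we have $y^\gamma=0$ at $v=0$. Lemma 6 gives $y<0$, so the difference of the squares of the two branches decreases with $p$.

At $p=p_0$, the ascending branch is that of the cycle and the descending one is smaller. As $p\downarrow f_S$, the ascending branch becomes that of the breakaway trajectory and the descending one stays larger. The base values $a_0,b_0$ of the breakaway trajectory therefore satisfy
$$a_0^2-b_0^2>a^2-b^2.$$
The right arc ending with $b_0$ lies inside the cycle and starts with some $a_1$. Since $q_R>0$, (8) gives $a_1^2-b_0^2\le a^2-b^2$. Hence $a_1<a_0$. The breakaway trajectory spirals outwards, which contradicts $c\ge C(V)$.

*Third item.* Here $f_C\ge\Delta$. Trajectories at distance $\epsilon$ from a stick-slip cycle leave $v=0$ within $O(\epsilon)$ of the breakaway point. The slip field is tangent to $v=0$ at that point, so $\mathcal P'=0$.

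Consider a crossing cycle. The quantities $r,M,\tau$ are continuous across $v=0$. Denote their values there by $r_0,M_0,\tau_0$. Then $r_0>f_S\ge2\Delta$, and $M_0\le-f_C$ by (8). With $X=x-V^2/2$, (6) gives on $v<0$
$$\Big(\frac{Y_++2X/a}{a_P}+\frac{Y_--2X/b}{b_P}\Big)_x=(f-2Xq)\Big(\frac1{a_P}+\frac1{b_P}\Big)_x.$$
Both differentiated expressions vanish at the tip, and the second increases along the arc. Their ratio at $v=0$ is $M_0-r_0\tau_0$, which is therefore a mean of $f-2Xq$. Since $|v|\le2X/|u|\le2|v|$, condition (d) gives
$$2Xq-f\le f_C+\Delta\sigma(|v|)+2|v|h(|v|)\le f_C+1.9\Delta.$$
Hence $r_0\tau_0\le M_0+f_C+1.9\Delta\le1.9\Delta$.

Take $\gamma=f_C+\Delta\sigma(V)$, which lies between $Y_-$ and $Y_+$ at $v=0$. Then
$$r_0\tau_0+M_0-\gamma\le1.9\Delta-2f_C-\Delta\sigma(V)\le-1.1\Delta\sigma(V).$$
The function $\operatorname{artanh}$ is odd with slope at least one, so $y^\gamma\le-1.1\Delta\sigma(V)/r_0$ at $v=0$. Since $f>\gamma$ on $(0,V]$, Lemma 6 gives at the base
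$$y_L<-1.1\,\Delta\sigma(V)/r_0.\tag{16}$$

If $\beta\ge0$ at the base, Lemma 7 gives $y_R>0>y_L$. Suppose $\beta<0$. Applying the last identity of (8) to each arc gives
$$r(f_C+cV)\le rM\le-r_0f_C+(r-r_0)(f_S+cV).$$
The first inequality yields $r|\beta|\le\Delta\sigma(V)$. The two together yield $r\ge3r_0$. So $|\beta|\le1/6$, and (16) gives $y_L<-3.3|\beta|$. Using Lemma 7,
$$\mathcal L(y_L)<-|\beta|(1.1-0.8\beta^2)<\beta<\mathcal L(y_R).$$
Thus every outer cycle has $\mathcal P'<1$.

The values of $a$ whose trajectories hit $v=0$ transversally before returning form an interval $(\bar a,\infty)$, possibly empty. It contains at most one fixed point, since all its fixed points have $\mathcal P'<1$.

If there is one, then $\mathcal P(a)>a$ just above $\bar a$. When $\bar a>0$, those trajectories stick, so $\mathcal P$ is constant there and $\mathcal P(\bar a)>\bar a$. When $\bar a=0$, the breakaway trajectory comes out of the equilibrium with no earlier upward crossing. In both cases it spirals outwards, so $c<C(V)$. ∎

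## 6. Global Stability and Phase Portraits

Define the critical damping
$$c^*=C(A^*)=\max_{[0,V]}C.$$
By Theorem 1, $c^*=h(V)$ if $V\le v_{**}$, and $c^*>h(V)$ otherwise. The next theorem solves Problem 1.

**Theorem 3.** *Let Assumption 1 hold, with any $\mu_S>\mu_C>0$. The following are equivalent:*

- *(i) steady sliding is globally asymptotically stable;*
- *(ii) either $V\le v_{**}$ and $c\ge h(V)$, or $V>v_{**}$ and $c>c^*$;*
- *(iii) the trajectory starting from rest, $(v,z)=(0,0)$, tends to steady sliding.*

*If they fail and $c\le h(V)$, steady sliding is repelling. If they fail and $c>h(V)$, its basin is the open region enclosed by the slip cycle of smallest amplitude. In all cases there are at most two cycles other than crossing cycles.*

**Proof.** Under (ii), there is no cycle by Lemma 3 and Theorems 1 and 2. Hence $\mathcal P(a)<a$ for all $a>0$, and every trajectory tends to the equilibrium. Lyapunov stability follows by linearization if $c>h(V)$. If $c=h(V)$, nearby trajectories rotate around the equilibrium, and stability follows from $\mathcal P(a)<a$. So (ii) implies (i), which implies (iii).

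Suppose (ii) fails. If $c<h(V)$, the linearization is repelling. If $c=h(V)<c^*$, small trajectories spiral outwards by Theorem 1. Otherwise $h(V)<c\le c^*$, and $C(A)=c$ has a smallest root. Inside the corresponding cycle all trajectories spiral inwards. By forward uniqueness, no other trajectory enters this open region, which lies in $v>0$. In each case (iii) fails.

Finally, $C(A)=c$ has at most two roots, and at most one if $c<C(V)$. The last assertion follows from item 1 of Theorem 2. ∎

The main theorem solves Problem 2 for $\mu_S\le2\mu_C$.

**Theorem 4.** *Let Assumption 1 hold and let $\mu_C<\mu_S\le2\mu_C$. Then (1) has at most two cycles, and exactly one of the following occurs.*

1. *$c<h(V)$, or $c=h(V)<c^*$. There is exactly one cycle. It attracts every trajectory except the equilibrium.*
2. *$h(V)<c<c^*$. There are exactly two cycles. The smaller is a repelling slip cycle that bounds the basin of steady sliding. The larger attracts every trajectory outside the smaller.*
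3. *$c=c^*>h(V)$. There is exactly one cycle, and it is a slip cycle. It attracts its exterior, and its interior is the basin of steady sliding.*
4. *$c>c^*$, or $c=c^*=h(V)$. Steady sliding is globally asymptotically stable.*

*In cases 1 and 2, the attracting cycle is a slip cycle if $c\ge C(V)$, and it sticks or reverses if $c<C(V)$. For every $V>v_{**}$, all four cases occur as $c$ varies.*

**Proof.** By Theorem 1, slip cycles correspond to the roots of $C(A)=c$ in $(0,V]$. By Theorem 2, there is one further cycle exactly when $c<C(V)$.

Let $c<c^*$. The interval $(0,A^*)$ contains one root if $c>h(V)$, and none otherwise. In addition, there is either one root in $(A^*,V]$ or one outer cycle, according as $c\ge C(V)$ or $c<C(V)$. For $c\ge c^*$, the only possible cycle has $c=c^*$ and amplitude $A^*>0$. This gives the counts.

Below the smallest cycle, the sign of $\mathcal P(a)-a$ was found in Theorem 3. Above the largest it is negative. Between the two cycles of case 2 it is positive, because $C$ increases through the first root. The attraction statements follow from the monotonicity of $\mathcal P$. ∎

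**Remark 2.** Theorem 1 justifies a direct computation of $c^*$. Bisection on the sign of $v^+-v^-$ gives $C(A)$, and a golden-section search in $A$ converges to the global maximum.

**Remark 3.** Some condition beyond a single hump of $h$ is needed. Near $V$, take $g=\Delta(u+\epsilon Q(u))$. Choose the even polynomial $Q$ so that $\int_0^\pi Q(\rho\cos\vartheta)\sin^2\vartheta\,d\vartheta$ has $n$ small simple positive zeros. For small $\epsilon$, the function $h=c-g$ is decreasing near $V$ and extends to one with a single hump. For small $\Delta$, averaging then gives at least $n$ cycles.

## 7. Illustrative Example

The example of [8] uses the Gaussian law with $m=1$, $k=2$, $k_v=1$, $v_s=0.8$, $R_N=9.81$ and $\mu_S=2\mu_C=0.5994$. Theorem 4 applies, with $c=1/\sqrt2$ and $\Delta=f_C\approx2.60$.

The equation $h(V)=c$ gives the speeds $v_{ref1}\approx0.11$ m/s and $v_{ref2}\approx1.25$ m/s. The speed $v_sv_{**}\approx0.98$ m/s lies between them. Three conclusions follow without simulation.

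1. For $0<v_{ref}\le v_{ref1}$, steady sliding is globally asymptotically stable. Global convergence at $0.07$ m/s was observed in [8] but not certified there.
2. For $v_{ref1}<v_{ref}\le v_{ref2}$, a unique cycle attracts every nonconstant trajectory.
3. For $v_{ref}$ slightly above $v_{ref2}$, there are exactly two cycles. Indeed, $c=h(V)<c^*$ at $v_{ref2}$, and $C$ is continuous in $V$.

At $1.45$ m/s, the simulations in [8] show stick-slip coexisting with stable sliding. By Theorem 4, such coexistence is possible only in case 2. The basin estimated there by an ellipse is then exactly the interior of the unique repelling cycle.

## 8. Conclusion

For the Stribeck laws of Assumption 1, one unimodal function, the damping–amplitude curve, determines the global stability of steady sliding and its basin. When $\mu_S\le2\mu_C$, it also determines the whole phase portrait, and the bound of two cycles is attained.

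Two cases are not settled here. For $\mu_S>2\mu_C$, we do not bound the number of cycles that reverse without sticking. Exponents $\delta$ outside $[1,2]$ are not covered by Lemma 1. The proofs are planar, so systems with dynamic controllers or several masses will require other arguments.
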